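# A Short Proof of the Simplification Theorem for the Extended Theory of Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended theory of trees is the first-order theory of many-sorted finite and infinite trees with a predicate for finiteness. The main theorem of Zaiser and Ong states that each of its formulae can be effectively transformed into true, false, or a disjunction of fully simplified formulae. We give a short, self-contained proof with exactly the same output format. It covers signatures with finitely many sorts, each having at least one generator. Infinitely many generators are allowed if they are presented effectively. Instead of rewriting formulae, we enumerate finite graphs that describe tuples of trees, and we eliminate quantifiers from these graphs by counting. The procedure is designed for a simple proof rather than for speed.

## 1 Introduction

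Values of algebraic datatypes are finite trees, and values of codatatypes are trees that may be infinite. Both can be discussed in one logic by allowing all trees and adding a predicate $\mathrm{fin}$ that singles out the finite ones. For instance, given the declaration

```
data nat = zero | succ(pred: nat)
```

the sentence $\forall x.\ \neg\mathrm{fin}(x)\to x=\mathsf{succ}(x)$ is true, because *nat* has only one infinite tree.

Without $\mathrm{fin}$, decidability goes back to Mal'cev [9] for finite trees, and to Maher [8] and Comon and Lescanne [4] for infinite ones. Djelloul, Dao and Frühwirth [6] added the predicate and gave a solver consisting of sixteen rewrite rules, assuming infinitely many generators. Zaiser and Ong [12] extended this solver to finitely generated sorts, as needed for (co)datatypes. Their main result [12, Theorem 5.13] turns any formula into true, false, or a disjunction of *fully simplified* formulae.

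Their proof builds on the correctness of the rules of [6] and interleaves these rules with four types of case split. It then needs a termination measure for the splits, a construction of infinite trees that violate given recursive equations, and a new justification of the rule that removes unreachable variables.

**Contributions.** We prove the same theorem without these ingredients. A tuple of trees is described, down to some depth, by a finite graph whose nodes stand for *distinct* subtrees and whose leaves each have *infinitely many* possible values. Once equivalent nodes have been merged, distinctness only has to be required between a leaf and another node. Each such requirement excludes at most one value of a suitable leaf, so a union bound meets all of them together. This one observation eliminates quantifiers and shows that every graph is satisfiable. Written as formulae, the graphs are already fully simplified. We need neither unification nor a termination argument for rewriting.

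We assume finitely many sorts, as the algorithms of [12] do, and an effective presentation if there are infinitely many generators (Section 2). We drop the assumption of [12] that each sort has at least two generators. In addition, our procedure returns true exactly for valid formulae and false exactly for unsatisfiable ones.

Several ideas come from earlier work. The closest method is that of Kuncak and Rinard [7, Section 3.4] for finite trees, in the tradition of Mal'cev (see [2] for a recent account of that tradition). They translate back and forth between graph-like "base formulas" and quantifier-free formulae with selectors, and we follow this plan. Backofen and Treinen [1] use path constraints for infinite feature trees. Reynolds and Blanchette [10] merge equivalent cyclic values in their procedure for quantifier-free formulae. Our counting lemma is a variant of the independence of disequations, which goes back to Colmerauer [3], and it plays the role of Rule 15 of [6]. The insight that the finite and the infinite trees of a sort must be counted separately is due to Zaiser and Ong. What we add is a choice of graphs for which cycles, finiteness, small sorts and the output format are all handled by one short argument.

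**Outline.** Section 2 fixes the setting, and Section 3 counts the trees of each sort. Section 4 eliminates quantifiers, and Section 5 derives the main theorem. Three routine verifications are carried out in the appendix. We write $\bar x$ for a finite sequence, $s$ for sorts, and $\mathsf f,\mathsf g$ for generators.

## 2 Trees

A signature has a finite set $S$ of *sorts* and a set $F$ of *generators* $\mathsf f:s_1\times\dots\times s_n\to s$, where $n\ge0$. The set $F_s$ of generators with result sort $s$ is nonempty and may be infinite. A *tree of sort $s$* is a possibly infinite ordered tree whose root is labeled by such an $\mathsf f$ and whose children are trees of sorts $s_1,\dots,s_n$. The sets of finite and of infinite trees of sort $s$ are $s_{\mathrm{fin}}$ and $s_{\mathrm{infin}}$.

Formulae are built from equations between terms and atoms $\mathrm{fin}(t)$. Equivalence, validity and satisfiability always refer to the structure of all trees, in which $\mathrm{fin}$ holds of the finite ones. We use one standard property of this structure (cf. [5, 6]).

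**Fact 2.1 (unique solutions).** *Consider finitely many equations $v_i=\mathsf f_i(\bar w_i)$, where the $v_i$ are distinct variables and the $\bar w_i$ are sequences of variables. Every valuation of the variables other than the $v_i$ extends to exactly one solution.*

Indeed, following the equations from $v_i$ along a position, one either reads off the label at that position or enters a tree that is already given. This determines the trees, and the trees so defined satisfy the equations. Taking one equation per sort shows that every sort is inhabited.

A finite signature can be part of the input of our algorithms. For infinite $F$, we assume that arities are computable. We also assume that, for each $s\in S$ and $X\subseteq S$, the sets

$$\{\mathsf f\in F_s\mid\text{all argument sorts of }\mathsf f\text{ are in }X\},\qquad \{\mathsf f\in F_s\mid\text{some argument sort of }\mathsf f\text{ is in }X\}$$

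are each either listed or marked as infinite. Algorithms 1 and 2 of [12] also test sets of these forms. The information is a finite table, so for a fixed signature it can always be built into the algorithm.

## 3 Counting the Trees of a Sort

A *kind* is a nonempty set of the form $s_{\mathrm{fin}}$ or $s_{\mathrm{infin}}$. The kind of $\mathsf f(t_1,\dots,t_n)$ depends only on $\mathsf f$ and the kinds $\kappa_i$ of the $t_i$. If it is $\kappa$, we call $\mathsf f(\kappa_1,\dots,\kappa_n)$ a *production* of $\kappa$. Each tree arises from exactly one production. Hence, with sizes in $\{1,2,\dots,\infty\}$,

$$|\kappa|=\sum_{\mathsf f(\kappa_1,\dots,\kappa_n)\text{ production of }\kappa}|\kappa_1|\cdots|\kappa_n|.\tag{1}$$

**Theorem 3.1.** *One can compute the kinds and their sizes. One can also decide whether a kind has finitely many productions, and list them if so.*

*Proof idea.* The kinds of size 1 form a greatest fixed point. Starting from them, repeated use of (1) finds all finite sizes. Details are in Appendix A. ∎

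**Example 3.2.** The only production of $\mathit{nat}_{\mathrm{infin}}$ is $\mathsf{succ}(\mathit{nat}_{\mathrm{infin}})$, and this kind has size 1. Let *bool* have two constants, and let *pair* have the single generator $\mathsf{mk}:\mathit{bool}\times\mathit{nat}\to\mathit{pair}$. Then (1) gives $|\mathit{pair}_{\mathrm{infin}}|=2\cdot1$.

Call a tree *rare* if its kind has finite size. The number $R$ of rare trees is finite and computable.

From now on, fix a finite set $G$ of generators. It contains those of the input formula, and all those used by kinds with finitely many productions. Let $\kappa^\circ$ be the set of trees in $\kappa$ whose root label is outside $G$. Each generator occurs in only finitely many productions, so

$$\kappa^\circ\text{ is empty if }\kappa\text{ has finitely many productions, and infinite otherwise.}\tag{2}$$

In the second case, the sort of $\kappa$ has infinitely many generators. A reader interested only in finite signatures can take $G=F$ and ignore the sets $\kappa^\circ$ and the foreign leaves below.

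## 4 Eliminating Quantifiers with Diagrams

We first introduce the graphs that describe tuples of trees.

**Definition 4.1.** A *graph* for the variables $\bar x$ is a finite set of sorted nodes, each of one of two types.

- An *inner node* $v$ carries a well-sorted equation $v=\mathsf f(\bar w)$, where $\mathsf f\in G$ may be a constant. The nodes $\bar w$ are its *children*.
- A *leaf* $z$ carries an **infinite** set $\mathrm{dom}(z)$ of trees of its sort. This set is given either as a kind $\kappa$ (an *open* leaf) or as $\kappa^\circ$ (a *foreign* leaf).

Each $x\in\bar x$ has an *entry node* $e_x$ of its sort, and every node is reachable from an entry node in zero or more steps to children. Cycles are allowed.

A *solution* is a map $h$ from nodes to trees that satisfies the equations and sends each leaf into its domain. A valuation of $\bar x$ *matches* the graph if some **injective** solution sends each $e_x$ to the value of $x$.

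A *merging* is an equivalence relation on the nodes such that any two distinct related nodes are inner, have the same generator, and have related children at each position. A *diagram* is a graph whose only merging is equality.

Whether a graph is a diagram is a finite check. By Fact 2.1, any choice of leaf values from the domains extends to exactly one solution. A *leaf pair* $(z,v)$ consists of a leaf $z$ and a different node $v$ of the same sort. A solution $h$ *separates* the pair if $h(z)\ne h(v)$. The next lemma is the core of the proof.

**Lemma 4.2.** *Let $D$ be a diagram.*

1. *A solution that separates all leaf pairs is injective.*
2. *Let $Z$ be a set of leaves, and give the other leaves arbitrary values in their domains. These values extend to a solution that separates every leaf pair $(z,v)$ for which $z\in Z$ or $Z$ is reachable from $v$.*

*In particular, every diagram is matched by some valuation.*

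*Proof.* For the first claim, two distinct nodes with the same value must both be inner. They then have the same generator, and their children have the same values. So having the same value is a merging, and hence is equality.

For the second claim, consider one of the specified pairs $(z,v)$. We find a leaf $u\in Z$ such that, once all other leaves have values, at most one value of $u$ gives $h(z)=h(v)$.

- If $z\in Z$, take $u=z$. The assertion is clear if $v$ is a leaf. If $v$ carries the equation $v=\mathsf f(\bar w)$, then $h(z)=h(v)$ means that $h$ also satisfies $z=\mathsf f(\bar w)$. By Fact 2.1, the enlarged system determines $h(z)$ from the other leaves.
- If $z\notin Z$, take any $u\in Z$ reachable from $v$. Then $h(u)$ is the subtree of $h(v)$ at a position depending only on $D$. Since $h(z)$ is fixed, $h(z)=h(v)$ determines $h(u)$.

Let $m$ be the number of specified pairs. Choose $m+1$ candidate values in the domain of each leaf of $Z$. Each pair fails to be separated for at most a fraction $1/(m+1)$ of the combinations of candidates. Hence some combination separates all $m$ pairs.

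The last statement follows by taking $Z$ to be the set of all leaves. ∎

Next we define the quantifier-free formulae that the elimination produces.

**Definition 4.3.** A *path* is a variable or a well-sorted expression $\mathrm{sel}^i_{\mathsf f}(p)$, where $p$ is a path and $\mathsf f\in G$. This expression denotes $t_i$ if $p$ denotes $\mathsf f(t_1,\dots,t_n)$, and is undefined otherwise. A *local formula* is a Boolean combination of atoms

$$p=q,\qquad p=\mathsf f(q_1,\dots,q_n),\qquad \mathrm{fin}(p),$$

where $p,q,q_i$ are paths and $\mathsf f\in G$. An atom containing an undefined path is false.

For a leaf $z$ of sort $s$, the condition "$p\in\mathrm{dom}(z)$" is local. We write $\mathrm{fin}(p)$ for $s_{\mathrm{fin}}$, and $p=p\land\neg\mathrm{fin}(p)$ for $s_{\mathrm{infin}}$. For a foreign leaf, we add $\neg\big(p=\mathsf g(\mathrm{sel}^1_{\mathsf g}(p),\dots,\mathrm{sel}^n_{\mathsf g}(p))\big)$ for each $\mathsf g\in G\cap F_s$.

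The following two theorems lead from local formulae to diagrams and back.

**Theorem 4.4.** *Given a local formula $\psi$ with variables among $\bar x$, one can compute a finite set $\mathcal D$ of diagrams for $\bar x$ and a subset $\mathcal D_\psi$ such that:*

1. *every valuation of $\bar x$ matches some $D\in\mathcal D$;*
2. *a valuation matching $D\in\mathcal D$ satisfies $\psi$ if and only if $D\in\mathcal D_\psi$;*
3. *no entry node of a diagram in $\mathcal D$ is an open leaf.*

*Proof idea.* Given a valuation, expand the subtrees that $\psi$ can inspect and all rare trees, representing equal trees by the same node. This gives a diagram of bounded size. Since distinct nodes denote distinct trees, $\psi$ can be evaluated on the diagram itself. Details are in Appendix B. ∎

**Theorem 4.5.** *Given a diagram $D$ for $\bar xy$, one can compute a local formula $\rho_D$ over $\bar x$ that holds of a valuation $\bar a$ if and only if $\bar ab$ matches $D$ for some tree $b$.*

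*Proof.* Call a leaf *old* if it is reachable from some $e_x$ with $x\in\bar x$, and let $Z$ be the set of the remaining leaves. A route through $D$ spells a sequence of selectors. For each old leaf $z$, choose a route from such an $e_x$ to $z$, and apply its selectors to $x$ to obtain a path $p_z$.

Let $v$ be a node from which $Z$ is not reachable, and let $q$ be a path of the same sort. For each node $w$ reachable from $v$, choose a route from $v$ to $w$ and apply its selectors to $q$ to obtain $q_w$. We use the empty route for $v$, so $q_v$ is $q$. With $w$ ranging over these nodes, define

$$[q\approx v]\ :=\bigwedge_{w\text{ inner},\ w=\mathsf f(w_1,\dots,w_n)}q_w=\mathsf f(q_{w_1},\dots,q_{w_n})\ \land\bigwedge_{w\text{ leaf}}q_w=p_w .$$

Evaluate all paths at $\bar a$. Say that a solution $h$ *agrees with* $\bar a$ if $p_z$ denotes $h(z)$ for every old leaf $z$. For such an $h$,

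$$[q\approx v]\text{ holds}\iff q\text{ denotes }h(v).\tag{3}$$

Indeed, if $q$ denotes $h(v)$, then each $q_w$ denotes $h(w)$, so all conjuncts hold. Conversely, suppose they hold. Then all $q_w$ are defined, and their values solve the equations reachable from $v$ with the same leaf values as $h$. By Fact 2.1, $q_v$ denotes $h(v)$.

Now set

$$\rho_D\ :=\bigwedge_{z\text{ old}}p_z\in\mathrm{dom}(z)\ \land\ \bigwedge_{x\in\bar x}[x\approx e_x]\ \land\ \bigwedge_{(z,v)}\neg[p_z\approx v],$$

where $(z,v)$ ranges over the leaf pairs such that $z$ is old and $Z$ is not reachable from $v$.

Suppose $\bar ab$ matches $D$ through $h$. Then $h$ is injective and agrees with $\bar a$, so $\rho_D$ holds by (3).

Conversely, suppose $\rho_D$ holds. Give each old leaf $z$ the value of $p_z$, which lies in its domain. Extend these values to a solution $h$ by Lemma 4.2(2). This solution agrees with $\bar a$. By (3), it sends $e_x$ to the value of $x$ for each $x\in\bar x$, and it separates the leaf pairs listed in $\rho_D$. It separates all other leaf pairs by construction. By Lemma 4.2(1), $h$ is injective, so we can take $b=h(e_y)$. ∎

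**Example 4.6.** Let $e_{x_1}=z_1$ and $e_{x_2}=z_2$ be distinct leaves with domain $\mathit{nat}_{\mathrm{fin}}$. If $e_y$ carries the equation $e_y=\mathsf{succ}(z_2)$, then $Z$ is empty. Here $\rho_D$ amounts to saying that $x_1,x_2$ are finite and distinct and that $x_1\ne\mathsf{succ}(x_2)$. If instead $e_y=\mathsf{succ}(z_3)$ for a third such leaf, then $Z=\{z_3\}$ and the last condition disappears.

**Corollary 4.7.** *Every formula with generators in $G$ can be effectively transformed into an equivalent local formula without new free variables.*

*Proof.* Name subterms by existentially quantified variables, so that all atoms have the form $x=y$, $x=\mathsf f(\bar y)$ or $\mathrm{fin}(x)$. These atoms are local. Replace $\forall$ by $\neg\exists\neg$, and remove the quantifiers from the inside out. If $\psi$ is local, then $\exists y.\,\psi$ is equivalent to $\bigvee_{D\in\mathcal D_\psi}\rho_D$ by Theorems 4.4 and 4.5. ∎

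## 5 The Simplification Procedure

It remains to write diagrams in the required format, which we recall from [12, Definitions 5.1, 5.6 and 5.10].

A *basic formula* is a conjunction of atoms $v=w$, $v=\mathsf f(\bar w)$ and $\mathrm{fin}(v)$ over variables. It is *solved* with respect to a total order on the variables if:

- its left-hand sides and its arguments of $\mathrm{fin}$, taken together, are pairwise distinct;
- each equation $v=w$ has $v>w$;
- $\mathrm{fin}$ is used only at sorts with both finite and infinite trees.

*Reachability* in a basic formula proceeds in steps from the left-hand side of an equation to a variable on its right.

**Definition 5.1.** Consider a formula $\exists\bar u.\ \alpha\land\bigwedge_i\neg\exists\bar y_i.\,\beta_i$, where $\alpha$ and the $\beta_i$ are basic. Let $\beta_i^*$ consist of the conjuncts of $\beta_i$ that are not in $\alpha$. The formula is *fully simplified* if the following hold.

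1. $\alpha$ and all $\beta_i$ are solved, for an order that puts the free variables below $\bar u$, and both below the $\bar y_i$.
2. Every $\beta_i$ contains all equations of $\alpha$.
3. No $\beta_i^*$ is empty.
4. No variable $v:s$ that is free or in $\bar u$ is *instantiable*. That is, none of the following applies:
   - (a) $F_s$ is finite, some $\beta_i^*$ contains $v=\mathsf f(\bar w)$, and $v$ cannot reach itself in one or more steps in $\beta_i$;
   - (b) $s$ has finitely many trees, $v$ occurs in some $\beta_i^*$, and $v$ is not a left-hand side in $\alpha$;
   - (c) the set $s_{\mathrm{fin}}$ is finite, $\mathrm{fin}(v)$ is in $\alpha$, and $v$ occurs in some $\beta_i^*$;
   - (d) the set $s_{\mathrm{infin}}$ is finite, and some $\beta_i^*$ contains $\mathrm{fin}(v)$ and no equation.
5. The variables $\bar u$ are reachable in $\alpha$ from the free variables of $\exists\bar u.\,\alpha$, and likewise for $\bar y_i$ in $\exists\bar y_i.\,\beta_i$.

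Let $D$ be a diagram for $\bar x$ in which no entry node is an open leaf. Fix an order on $\bar x$, and name each entry node by the least variable whose entry it is. Name the other nodes by fresh variables $\bar u$, ordered above $\bar x$ with **inner nodes below leaves**. We identify nodes with their names.

Let $E$ consist of the equations of the inner nodes, together with $x=e_x$ for each $x\in\bar x$ that is not the name of $e_x$. Call a leaf *mixed* if its sort has both finite and infinite trees. Let $\alpha$ be $E$ together with $\mathrm{fin}(z)$ for each mixed leaf $z$ whose domain consists of finite trees. Define $\delta_D:=\exists\bar u.\ \alpha\land N$, where $N$ is the conjunction of:

- (i) $\neg(E\land\mathrm{fin}(z))$ for each mixed leaf $z$ whose domain consists of infinite trees;
- (ii) $\neg\exists\bar y.\,(E\land z=\mathsf g(\bar y))$ for each foreign leaf $z:s$ and each $\mathsf g\in G\cap F_s$, with fresh distinct variables $\bar y$;
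- (iii) $\neg(E\land z=v)$ for each leaf pair $(z,v)$ with $z>v$.

**Theorem 5.2.** *For such a diagram $D$, the formula $\delta_D$ is fully simplified, and its models are exactly the valuations that match $D$.*

*Proof idea.* The formula describes a solution that separates all leaf pairs. No variable is instantiable, because inner nodes have equations in $\alpha$ and leaves have infinite domains. Details are in Appendix C. ∎

We can now assemble the procedure.

> **Algorithm 1.** $\mathrm{solve}(\phi)$
>
> 1. Compute the sizes of the kinds and the set $G$ (Section 3).
> 2. Compute a local formula $\psi$ equivalent to $\phi$ (Corollary 4.7).
> 3. Compute $\mathcal D$ and $\mathcal D_\psi$ for the free variables of $\phi$ (Theorem 4.4).
> 4. Return false if $\mathcal D_\psi=\emptyset$, true if $\mathcal D_\psi=\mathcal D$, and $\bigvee_{D\in\mathcal D_\psi}\delta_D$ otherwise.

**Theorem 5.3 (main theorem).** *Let the signature have finitely many sorts, each with at least one generator, and let it be presented as in Section 2. For every formula $\phi$, Algorithm 1 returns true, false, or a disjunction of fully simplified formulae, and the result is equivalent to $\phi$.*

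*It returns true exactly if $\phi$ is valid and false exactly if $\phi$ is unsatisfiable, so one of these is returned whenever $\phi$ is closed. In the remaining case, each disjunct is satisfiable and so is its negation.*

*Proof.* By Theorem 4.4, the models of $\phi$ are the valuations that match a member of $\mathcal D_\psi$. Every valuation matches a member of $\mathcal D$, and by Lemma 4.2 every member of $\mathcal D$ is matched. Thus $\phi$ is unsatisfiable exactly if $\mathcal D_\psi=\emptyset$, and valid exactly if $\mathcal D_\psi=\mathcal D$.

Otherwise, Theorem 5.2 shows that the output has the required form and is equivalent to $\phi$. Each disjunct is satisfiable by Lemma 4.2. It is not valid, because it implies $\phi$. ∎

**Example 5.4.** We proved the satisfiability of the disjuncts directly because, for infinite signatures, Definition 5.1 alone does not guarantee it. Take one sort with infinitely many constants and two unary generators $\mathsf f,\mathsf g$. The formula

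$$\neg\mathrm{fin}(x)\land\neg(\exists y.\,x=\mathsf f(y))\land\neg(\exists y.\,x=\mathsf g(y))$$

is fully simplified, since the sort has infinitely many generators, finite trees and infinite trees. Yet it has no model. So the companion statement [12, Theorem 5.12], that all fully simplified formulae are satisfiable, needs a restriction on infinite signatures. The example does not affect finite signatures. In our proof the problem cannot arise: here $s_{\mathrm{infin}}^\circ$ is empty and therefore is not the domain of a leaf.

**Time complexity.** Each quantifier causes an exhaustive enumeration of diagrams, and the resulting bound on the running time is a tower of exponentials. No elementary bound is possible in general, by Vorobyov's lower bound for theories of trees [11]. We have not implemented Algorithm 1. We expect the solver of [12], which splits cases only on demand, to be much faster in practice.

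## 6 Conclusion

The simplification theorem follows from the unique solvability of tree equations, a count of the trees of each kind, and a union bound. Expanding rare trees in advance leaves only infinite domains, and merging equivalent nodes leaves only disequations that involve a leaf. These two properties give both quantifier elimination and the fully simplified form.

## A Deferred proof from Section 3

*Proof of Theorem 3.1.* The sorts with a finite tree form the least set $X$ that contains every sort having a generator with all argument sorts in $X$. This follows by induction on height.

The sorts with an infinite tree form the greatest set $Y$ in which every sort has a generator with some argument sort in $Y$. Indeed, an infinite tree has an infinite child. Conversely, within such a set one can build an infinite branch and fill in the other arguments arbitrarily.

Both sets are computed by iteration over the finite set $S$, which gives the kinds. The productions of $s_{\mathrm{fin}}$ use exactly the generators of $s$ with all argument sorts in $X$. Those of $s_{\mathrm{infin}}$ use exactly the generators of $s$ with some argument sort in $Y$. Each generator contributes finitely many productions. So we can decide whether a kind has finitely many productions, and list them if so.

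Next, compute the greatest set $U$ of kinds such that each member has exactly one production, and all arguments of that production are in $U$. By (1), the kinds of size 1 form such a set. Conversely, two trees of the same kind in $U$ agree to every depth, by induction on the depth. So $U$ consists of exactly the kinds of size 1.

Mark the members of $U$ as *counted*. As long as some uncounted kind has finitely many productions, all of whose arguments are counted, compute its size by (1) and mark it too.

We claim that all kinds left uncounted have infinite size. Otherwise, let $V$ be the set of uncounted kinds of least finite size. Each $\kappa\in V$ has finitely many productions by (1), so one of them has an uncounted argument $\lambda$. By (1) again, $|\lambda|\le|\kappa|$. Hence $\lambda\in V$ and $|\lambda|=|\kappa|$. This equality forces the production to be the only one of $\kappa$, and its other arguments to have size 1. So $U\cup V$ has the defining property of $U$. This gives $V\subseteq U$, a contradiction. ∎

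## B Deferred proof from Section 4

*Proof of Theorem 4.4.* Let $d\ge0$ bound the number of selectors in any path of $\psi$. Let $P$ be the number of paths over $\bar x$ with at most $d$ selectors, and let $k$ bound the arities in $G$.

Let $\mathcal D$ consist of all diagrams for $\bar x$ that have at most $(k+1)(P+R)$ nodes and no open leaf within $d$ steps of an entry node. Up to renaming of nodes, this set is finite. It is computable because Theorem 3.1 and (2) tell us which leaf domains are allowed. Property 3 holds by definition.

*Property 1.* Given a valuation, let $A$ consist of all rare trees and the values of those of the $P$ paths that are defined. We build a graph whose nodes are trees.

- Each member of $A$ with root label in $G$ is an inner node, with its actual children.
- All other members of $A$, and all other children of inner nodes, are leaves. A leaf of kind $\kappa$ is open with domain $\kappa$ if its root label is in $G$. Otherwise it is foreign with domain $\kappa^\circ$.
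- The entry node $e_x$ is the value of $x$. Nodes not reachable from an entry node are discarded.

There are at most $(k+1)|A|\le(k+1)(P+R)$ nodes. The domain of a foreign leaf is nonempty, and hence infinite by (2). An open leaf is not in $A$. It is therefore not rare, so its domain is infinite. Nor is it within $d$ steps of an entry node, since all such nodes are in $A$.

The identity map is an injective solution. Finally, trees related by a merging agree to every depth, by induction on the depth, and so are equal. Thus the graph belongs to $\mathcal D$, and the valuation matches it.

*Property 2.* Suppose a valuation matches $D\in\mathcal D$ through $h$. Follow a path of $\psi$ through $D$, starting at the entry node of its variable. Every node encountered is inner or foreign. A selector $\mathrm{sel}^i_{\mathsf f}$ leads to the $i$-th child at an inner node with generator $\mathsf f$. It is undefined at every other inner node, and also at a foreign leaf, because $\mathsf f\in G$.

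So $D$ alone determines whether a path $p$ of $\psi$ is defined. If it is, $D$ determines an inner or foreign node $\hat p$ such that $p$ denotes $h(\hat p)$. Since $h$ is injective, atoms whose paths are all defined evaluate as follows.

- $p=q$ holds exactly if $\hat p$ and $\hat q$ are the same node.
- $p=\mathsf f(q_1,\dots,q_n)$ holds exactly if $\hat p$ carries the equation $\hat p=\mathsf f(\hat q_1,\dots,\hat q_n)$.
- $\mathrm{fin}(p)$ holds exactly if $\hat p$ reaches neither a cycle nor a leaf whose domain consists of infinite trees.

Hence the truth value of $\psi$ can be computed from $D$ alone. Let $\mathcal D_\psi$ consist of the diagrams for which it is true. ∎

## C Deferred proof from Section 5

*Proof of Theorem 5.2.* Together, $\alpha$, (i) and (ii) say that the values of the nodes form a solution that sends each $e_x$ to the value of $x$. A leaf that is not mixed needs no finiteness constraint, because its sort has only one kind.

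The conjuncts (iii) say that the leaf pairs $(z,v)$ with $z>v$ are separated. Consider a leaf pair with $z<v$. If $v$ is a leaf, then (iii) covers $(v,z)$. If $v$ is inner, the choice of order forces $z$ to be an entry node, so $z$ is foreign. The values of $z$ and $v$ then have different root labels. Thus all leaf pairs are separated, and the solution is injective by Lemma 4.2(1). Conversely, an injective solution satisfies (iii). So the models of $\delta_D$ are the valuations that match $D$.

We now check the five conditions of Definition 5.1.

1. The left-hand sides of $E$ are distinct, and none is a leaf. The formula $\alpha$ adds at most one atom $\mathrm{fin}(z)$ per leaf. Each $\beta_i$ adds to $E$ a single atom, whose left-hand side or argument is a leaf. Equations between variables have the larger variable on the left, and $\mathrm{fin}$ is applied only to mixed leaves.
2. Every $\beta_i$ contains $E$.
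3. The atom added in $\beta_i$ is not in $\alpha$, so it forms $\beta_i^*$.
4. No case of instantiability applies.
   - (a) An equation $v=\mathsf f(\bar w)$ occurs in $\beta_i^*$ only in (ii). There $v$ is foreign, so its sort has infinitely many generators.
   - (b) A variable of $\beta_i^*$ that is free or in $\bar u$ is a node. An inner node is a left-hand side in $\alpha$, and the sort of a leaf has infinitely many trees.
   - (c) If $\mathrm{fin}(v)$ is in $\alpha$, then $s_{\mathrm{fin}}$ includes the infinite set $\mathrm{dom}(v)$.
   - (d) If $\mathrm{fin}(v)$ is in $\beta_i^*$, then $s_{\mathrm{infin}}$ includes the infinite set $\mathrm{dom}(v)$.
5. Every node in $\bar u$ is reachable through $E$ from an entry node, which is a free variable. In (ii), the variables $\bar y$ are reachable from $z$. ∎
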